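# On the Limits of Pure Strategies in Political Campaigns

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the campaign game of Morales and Thraves (2020), two candidates divide equal budgets among regions with random vote shares. Those authors suggest that a pure equilibrium may always exist when candidates maximize the probability of winning the popular vote. We show that this fails at every noise level, and we determine how much a pure strategy can secure in the worst case when there is no abstention. For every noise level and every $\varepsilon>0$, there is an election in which each allocation of either candidate loses to some reply with probability at least $1-\varepsilon$, although a coin toss between two allocations secures $(1-\varepsilon)/2$. If no region favors either candidate, the equilibrium of the deterministic game wins with probability at least $1/4$ against every reply. At every noise level, no choice of pure strategies improves this constant. The elections that show this also require $\Omega(\sqrt n/\ln n)$ allocations in every equilibrium strategy, where $n$ is the number of regions. Our examples depend on the noise level and have many regions. The constant $1/4$ is also sharp in the equal-budget lottery model of the Electoral College.

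*Key words:* Majority System, Resource Allocation, Zero-sum Game, Pure Strategies, Small Deviations

## 1. Introduction

### 1.1. Motivation

A campaign schedule is hard to keep secret. Events are announced in advance, so a candidate should expect her opponent to learn the plan and adapt to it. If the game has an equilibrium in pure strategies, this costs her nothing. Otherwise, part of her chance of winning may depend on being unpredictable.

Morales and Thraves (2020), henceforth MT, study a model in which the two main electoral systems appear to differ on this point. Under the Electoral College (EC), their computations produce mixed equilibria. Under the Majority System (MS), where the national vote decides, they prove that the deterministic game has a unique pure equilibrium. For the stochastic MS game they prove only that a mixed equilibrium exists (their Theorem 3). However, the payoff was quasi-concave in all their experiments, which leads them to suggest that a pure equilibrium might always exist. Their Algorithm 1 searches for one.

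We address the following question: **How large a probability of winning the popular vote can a candidate secure with a single allocation that her opponent knows?**

### 1.2. Contributions and Structure of the Paper

Our results concern elections without abstention. Each holds for every value of the noise parameter $k$.

1. **General biases:** Theorem 3 of MT cannot be strengthened to pure strategies, even approximately. We construct elections with value close to $1/2$ in which whoever moves second wins with probability close to one (Theorem 1).
2. **Unbiased elections:** If the two bias parameters agree in every region, the worst-case guarantee of pure strategies is exactly $1/4$. The deterministic equilibrium always achieves it (Theorem 2), and in suitable instances no allocation achieves noticeably more (Theorem 3(i)). The lower bound rests on a sharp inequality for weighted sums of independent Bernoulli or Beta variables.
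3. **Amount of randomization:** In those same unbiased instances, with $n$ regions and $n$ large, every equilibrium strategy uses $\Omega\big(\sqrt n/((k+1)\ln n)\big)$ allocations (Theorem 3(ii)).

Section 2 discusses related work. Section 3 presents the model and the results for MS, Section 4 treats the lottery version of EC, and Section 5 concludes. Proofs are collected in the appendices.

## 2. Literature Review

Friedman (1958) solved the allocation game in which each region is won with probability proportional to spending and players maximize the expected weight won. Lake (1979) replaced that objective by the probability of winning a weighted majority, and derived allocations proportional to the Banzhaf index. Duffy and Matros (2015) considered unequal budgets.

Apart from MT, the closest work to ours is Kuang, Lu and Zhu (2026). They prove existence and uniqueness of a pure equilibrium for equally weighted battles with concave winning odds. They also give a weighted-majority lottery game with no pure equilibrium, which refutes an existence claim of Kim and Kim (2019). Their battles are all-or-nothing, which corresponds to the endpoint $k=0$ of the model below. Our results go further in three respects: (i) they hold for continuous vote shares at every $k>0$; (ii) they give the exact worst-case guarantee of pure strategies; and (iii) they bound the size of equilibrium supports from below.

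Mixed equilibria are well documented in contests where effort is costly rather than budgeted; see Klumpp and Polborn (2006) and Kuang and Lu (2026). In our examples, a large group of small regions converts budget into votes almost deterministically, and so plays the role of a cost. Combining a few large voters with many small ones goes back to the oceanic games of Milnor and Shapley (1978). Our support bound is a quantitative form of the familiar argument that an atom in a mixed strategy can be exploited by a nearby bid, as in Baye, Kovenock and de Vries (1996).

Our probability inequality belongs to the small-deviation literature that includes Feige (2006), whose conjectured constant $1/e$ was proved by Fu et al. (2026) and Nie and Wei (2026). That bound allows a slack above the mean as large as the largest individual mean. The slack available to us depends on the asymmetry of the summands and may vanish, and we use a different argument. To pass from Bernoulli to Beta variables, we use the decomposition into two-point laws studied by Pinelis (2009).

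## 3. Majority System

We use the stochastic game of MT (Section 3.2) with all abstention parameters equal to zero. Region $i\in\{1,\dots,n\}$ has weight $v_i>0$ and bias parameters $\alpha_i,\beta_i>0$. Only ratios of weights matter, so we allow real weights. Candidates $A$ and $B$ choose $\mathbf x$ and $\mathbf y$ in the simplex $\Delta_n=\{\mathbf x\ge 0:\sum_i x_i=1\}$.

Write $a_i=\alpha_i+x_i$ and $b_i=\beta_i+y_i$. The vote shares of $A$ are independent, with

$$S_i\sim \mathrm{Beta}(ka_i,kb_i).$$

A larger $k$ means less noise. We also include the limit $k=0$, in which $S_i\in\{0,1\}$ and $\mathbb P(S_i=1)=a_i/(a_i+b_i)$. The margin and the payoff of $A$ are

$$Z=\sum_i v_i\left(S_i-\tfrac12\right),\qquad f(\mathbf x,\mathbf y)=\mathbb P(Z>0)+\tfrac12\,\mathbb P(Z=0).$$

Candidate $B$ receives $1-f$. Ties have probability zero when $k>0$. In the deterministic game, each $S_i$ is replaced by its mean and candidates maximize their national vote share.

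**Definition 1.** The *pure guarantees* of the candidates are

$$g_A=\sup_{\mathbf x}\inf_{\mathbf y}f(\mathbf x,\mathbf y),\qquad g_B=\sup_{\mathbf y}\inf_{\mathbf x}\big(1-f(\mathbf x,\mathbf y)\big).$$

We always have $g_A+g_B\le 1$, and a pure equilibrium forces equality.

### 3.1. General Biases

The first theorem shows that both guarantees can be nearly zero in an evenly matched election.

**Theorem 1.** *For every $k\ge0$ and $\varepsilon>0$, there are an instance and allocations $\mathbf x^1,\mathbf x^2,\mathbf y^1,\mathbf y^2$ such that*

$$\max_{j=1,2} f(\mathbf x^j,\mathbf y)\ge1-\varepsilon\ \text{ for all }\mathbf y,\qquad \min_{j=1,2} f(\mathbf x,\mathbf y^j)\le\varepsilon\ \text{ for all }\mathbf x.$$

*Hence $g_A,g_B\le\varepsilon$, while each candidate secures $(1-\varepsilon)/2$ by choosing between her two allocations with a fair coin.*

*Proof.* See Appendix B. □

At every pure profile of this instance, the two candidates' best gains from deviating add up to at least $1-2\varepsilon$. Thus no method that returns a pure profile can approximate an equilibrium on all instances.

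The instance has one contested city, many towns that lean toward $B$, and a stronghold of $A$ that nearly balances the towns. A unit of effort in the towns is worth far more to $A$ than to $B$. If $B$ knows what $A$ spends in the city, she can outspend her there many times over and still keep a narrow lead elsewhere. If $A$ knows what $B$ spends, she takes the city when it is lightly defended, and otherwise wins through the towns.

### 3.2. Unbiased Elections

**Definition 2.** An instance is *unbiased* if $\alpha_i=\beta_i$ for every $i$.

Such a game is symmetric, so its value is $1/2$. Define

$$y_i^*=\max\{\lambda v_i-\alpha_i,\,0\},\tag{1}$$

where $\lambda>0$ is chosen so that $\sum_i y^*_i=1$.

**Theorem 2.** *In every unbiased instance, $(\mathbf y^*,\mathbf y^*)$ is the equilibrium of the deterministic game. For every $k\ge 0$, the allocation $\mathbf y^*$ wins a strict majority in the stochastic game with probability at least $1/4$ against every reply. In particular, $g_A=g_B\ge1/4$.*

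*Proof.* See Appendix E. □

The allocation $\mathbf y^*$ secures half of the votes in expectation. This alone says little about winning, because the opponent also influences the variance and skewness of the outcome. The next two propositions limit what she can gain in that way.

**Proposition 1.** *Let $w_1,\dots,w_n>0$, and let $\xi_1,\dots,\xi_n$ be independent $\{0,1\}$-valued variables with $\mathbb P(\xi_i=0)=q_i\in(0,1]$. Then*

$$\mathbb P\left(\sum_i w_i\xi_i<\sum_i\frac{w_i}{4q_i}\right)\ge\frac14 .$$

*Proof.* See Appendix C. □

Equality holds in two quite different cases: one variable with $q_1=1/4$, and two fair coins of equal weight. The proof uses one summand to smooth the event. It then compares the remaining sum with a contracted mirror image of itself.

**Proposition 2.** *Let $v_1,\dots,v_n>0$, and let $S_1,\dots,S_n$ be independent Beta variables with arbitrary parameters. With $q_i=1-\mathbb E S_i$,*

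$$\mathbb P\left(\sum_i v_iS_i<\sum_i\frac{v_i}{4q_i}\right)\ge\frac14 .$$

*Proof.* See Appendix D. □

Formula (1) ignores the noise, so one might expect an allocation tailored to $k$ to do better. In the worst case it does not.

**Theorem 3.** *For every $\varepsilon>0$ there is $c>0$ with the following property. For every $k\ge0$ and every $n\ge n_0(k,\varepsilon)$, there is an unbiased instance with $n$ regions in which:*

*(i) $g_A=g_B\le\frac14+\varepsilon$;*

*(ii) every mixed strategy supported on $m\le \dfrac{c\sqrt n}{(k+1)\ln n}$ allocations loses to some pure reply with probability at least $\dfrac12+\dfrac1{90m}$.*

*In particular, every equilibrium strategy has more than $c\sqrt n/((k+1)\ln n)$ allocations in its support.*

*Proof.* See Appendix F. □

Here there are two equal cities and many towns. The main reply copies the opponent's allocation and moves a little effort from the cities to the towns. Each city remains almost a fair coin, but the towns now break a split of the cities in favor of the imitator. She therefore wins with probability close to $3/4$.

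**Corollary 1.** *For every $k\ge0$, the infimum of $g_A$ over unbiased instances is $1/4$. Moreover, there are an unbiased instance and an allocation $\mathbf y$ for which $f(\cdot,\mathbf y)$ is not quasi-concave.*

*Proof.* See Appendix G. □

## 4. Electoral College

When $k=0$, each region goes entirely to one candidate. Reading $v_i$ as electoral votes gives the lottery version of EC, which is the common limit of the two systems in Theorem 5 of MT. Theorems 1–3 include this case.

The model of Lake (1979) also sets $\alpha_i=\beta_i=0$. We let a fair coin decide any state in which neither candidate spends.

**Corollary 2.** *In Lake's model with equal budgets, spending in proportion to electoral votes wins a strict majority with probability at least $1/4$ against every allocation. For every $\varepsilon>0$, there are weights for which every allocation loses outright to some reply with probability at least $3/4-\varepsilon$.*

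*Proof.* See Appendix G. □

Thus proportional spending is optimal among pure rules in the worst case over weights, although it takes no account of which states are likely to be pivotal.

## 5. Conclusions

Counting the popular vote does not remove the need to randomize. At every noise level and without abstention, the worst-case pure guarantee is zero for general biases, even when the value is close to $1/2$. For unbiased elections it is exactly $1/4$, and the deterministic equilibrium attains it.

Our instances have many regions, and against the replies we construct, the decisive cities vote almost as blocs. For fixed $\varepsilon$, the proof of Theorem 3 needs on the order of $(k+1)^2\ln^2(k+2)$ regions. The results are therefore consistent with the ten-region computations of MT. We have not determined the smallest number of regions in a counterexample for a given $k$, nor the optimal constant for unbiased elections with abstention.

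## Appendix A: Preliminary Lemmas

**Lemma 1.** *Let $S$ be the share of $A$ in a region with parameters $a,b>0$, and let $k\ge0$.*

*(i) $\mathbb ES=a/(a+b)$, $\operatorname{Var}S\le1/4$, and $S$ is stochastically increasing in $a$.*

*(ii) If $kb\le1$ and $0<d\le1$, then $\mathbb P(S\le d)\ge d^{ka}\,b/(a+b)$.*

*(iii) If $ka\le1$ and $\varphi:[0,1]\to[0,1]$ is measurable, then $|\partial_a\mathbb E\varphi(S)|\le1/a$.*

*Proof.* All three statements are immediate for $k=0$. For $k>0$, write $S=G/(G+G')$, where $G,G'$ are independent Gamma variables with shapes $ka,kb$. Part (i) is standard and follows from this representation.

For (ii), since $(1-s)^{kb-1}\ge1$,

$$\mathbb P(S\le d)\ge\frac{d^{ka}}{ka\,\mathrm B(ka,kb)}=d^{ka}\,\frac b{a+b}\cdot\frac{\Gamma(ka+kb+1)}{\Gamma(ka+1)\Gamma(kb+1)}.$$

The last factor is at least one by the log-convexity of $\Gamma$.

For (iii), differentiating the density of $G$ gives $\partial_a\mathbb E\varphi(S)=k\operatorname{Cov}(\varphi(S),\ln G)$. We have $\operatorname{Var}\varphi(S)\le1/4$ and

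$$\operatorname{Var}(\ln G)=\sum_{j\ge0}(ka+j)^{-2}\le 3/(ka)^2.$$

The Cauchy–Schwarz inequality completes the proof. □

**Lemma 2.** *Consider $N$ regions, each with biases $\bar\alpha/N$ and $\bar\beta/N$, and put*

$$\pi(s,t)=\frac{\bar\alpha+1-s}{\bar\alpha+\bar\beta+2-s-t}.$$

*If $A$ spreads $1-s$ evenly over these regions and $B$ spends at most $1-t$ on them, the average of the $\mathbb ES_i$ is at least $\pi(s,t)$. If $B$ spreads $1-t$ evenly and $A$ spends at most $1-s$, the average is at most $\pi(s,t)$.*

*Proof.* The function $a/(a+b)$ is convex and decreasing in $b$, and concave and increasing in $a$. Apply Jensen's inequality. □

## Appendix B: Proof of Theorem 1

**The instance.** Fix $R\ge\max\{20,21/\varepsilon\}$, and set

$$u=\frac1{(k+1)R^4},\qquad K=R^3,\qquad W=2(K+1)^2.$$

The regions are as follows, with $N$ to be chosen.

| Region | Weight | $\alpha_i$ | $\beta_i$ |
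|---|---|---|---|
| City (index $0$) | $v_0=8R^5u$ | $u$ | $u$ |
| Each of $N$ towns | $W/N$ | $1/N$ | $(2K-1)/N$ |
| Stronghold (index $*$) | $v_*=v_0+2(K^2-1)-8Ru$ | $N$ | $1$ |

Let $s=x_0$ and $t=y_0$. Call an allocation *even* if all effort outside the city is spread evenly over the towns. For the towns, the function of Lemma 2 satisfies

$$W\pi(s,t)=2(K+1)+\kappa\,(t-Ks),\qquad \kappa=\frac{2K+2}{2K+2-s-t}\in[1,2].$$

In the margin $Z$, replace $A$'s town votes by $W\pi(s,t)$ and $S_*$ by $1$. By the choice of $v_*$, the result is

$$\widehat Z=8R^5u\,S_0+\kappa\,(t-Ks)-4Ru.$$

Let $\mathcal E$ be the absolute deviation of $A$'s town votes from their mean, plus $v_*(1-S_*)$. By Lemma 2,

$$Z\ge\widehat Z-\mathcal E\ \text{ if $\mathbf x$ is even},\qquad Z\le\widehat Z+\mathcal E\ \text{ if $\mathbf y$ is even}.$$

For all allocations, $\mathbb E\,\mathcal E\le W/(2\sqrt N)+2v_*/N$. Choose $N$ so that this is at most $u$. Markov's inequality then gives $\mathbb P(\mathcal E\ge Ru)\le1/R$.

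**Replies of $A$.** Let $\mathbf x^1,\mathbf x^2$ be the even allocations with $s=0$ and $s=R^2u$. Fix any $\mathbf y$.

If $t\ge5Ru$, then $\mathbf x^1$ gives $\widehat Z\ge Ru$ with certainty.

If $t<5Ru$, use $\mathbf x^2$. On the event $S_0\ge1/2$,

$$\widehat Z\ge4R^5u-2R^5u-4Ru\ge Ru.$$

Moreover, $\mathbb P(S_0<1/2)\le2\,\mathbb E(1-S_0)\le2(t+u)/s\le12/R$.

In both cases $\mathbb P(Z>0)\ge1-13/R\ge1-\varepsilon$.

**Replies of $B$.** Let $\mathbf y^1,\mathbf y^2$ be the even allocations with $t=Ru$ and $t=R^3u$. Fix any $\mathbf x$. Use $\mathbf y^1$ if $s\le u$, and $\mathbf y^2$ otherwise.

If $s\ge9R^2u$, then with certainty

$$\widehat Z\le8R^5u+(R^3u-9R^5u)-4Ru\le-Ru.$$

Now suppose $s<9R^2u$. When $s\le u$ we have $t=Ru$, and when $s>u$ we have $t-Ks<0$. In either case,

$$\kappa\,(t-Ks)\le2Ru\qquad\text{and}\qquad\frac{a_0}{b_0}=\frac{s+u}{t+u}\le\frac{10}R.$$

Hence $\widehat Z\le-Ru$ whenever $S_0\le d:=1/(8R^4)$. Since $kb_0\le2/R\le1$ and $ka_0\le10/R^2$, Lemma 1(ii) gives

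$$\mathbb P(S_0>d)\le\frac{a_0}{b_0}+ka_0\ln\frac1d\le\frac{10}R+\frac{10\ln(8R^4)}{R^2}\le\frac{20}R,$$

where we used $\ln(8R^4)\le R$ for $R\ge20$.

In all cases $\mathbb P(Z<0)\ge1-21/R\ge1-\varepsilon$. This proves both displayed inequalities of the theorem, and the remaining assertions follow directly from them. □

## Appendix C: Proof of Proposition 1

Write $z_+=\max\{z,0\}$, and put

$$p_i=1-q_i,\qquad r_i=|p_i-q_i|,\qquad L_i=\frac{w_i}{4q_i}.$$

After rescaling and relabeling, assume that $L_1=1\ge L_i$ for all $i$. Let $X_i=w_i(p_i-\xi_i)$, which has mean zero. Since $1-4p_iq_i=r_i^2$,

$$L_i-w_i\xi_i=L_ir_i^2+X_i.$$

Set $M=1+\sum_{i\ge2}L_ir_i^2$ and $X=\sum_{i\ge2}X_i$. The probability to be bounded is

$$P=\mathbb P(4q_1\xi_1<M+X).$$

**Step 1: Smoothing.** Let $T=\max\{4,2M\}$. For every real $z$,

$$\mathbb P(4q_1\xi_1<z)\ge\frac{\min\{z_+,T\}}T.$$

Indeed, this is trivial for $z\le0$. For $0<z\le4q_1$ the left side is $q_1\ge z/4$, and for $z>4q_1$ it is one.

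Now condition on $X$ and use $\min\{z_+,T\}=z+(-z)_+-(z-T)_+$. We obtain

$$TP\ge M+\mathbb E(-X-M)_+-\mathbb E(X+M-T)_+.\tag{2}$$

**Step 2: Reflection.** Let

$$\rho_i=\frac{\min\{p_i,q_i\}}{\max\{p_i,q_i\}},\qquad \widetilde X=\sum_{i\ge2}\rho_iX_i.$$

The variable $X_i$ is supported on the endpoints of $[-w_iq_i,\,w_ip_i]$. The variable $-\rho_iX_i$ has the same mean and lies in this interval, because $\rho_ip_i\le q_i$ and $\rho_iq_i\le p_i$.

A convex function lies below its chord, so $\mathbb E\varphi(-\rho_iX_i)\le\mathbb E\varphi(X_i)$ for every convex $\varphi$. Replacing the independent summands one at a time gives $\mathbb E\varphi(-\widetilde X)\le\mathbb E\varphi(X)$. Taking $\varphi(z)=(-z-M)_+$ yields

$$\mathbb E(\widetilde X-M)_+\le\mathbb E(-X-M)_+.\tag{3}$$

**Step 3: The cost of contraction.** Let $D=X-\widetilde X$. Since $1-\rho_i=r_i/\max\{p_i,q_i\}\le r_i/q_i$, we have $(1-\rho_i)w_i\le4L_ir_i$. Using $p_iq_i\le1/4$ and $L_i\le1$,

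$$\mathbb ED^2=\sum_{i\ge2}(1-\rho_i)^2w_i^2p_iq_i\le4\sum_{i\ge2}L_i^2r_i^2\le4(M-1).$$

Put $\theta=T-2M$ and $V=4(M-1)+\theta^2$. Then

$$(X+M-T)_+\le(\widetilde X-M)_++(D-\theta)_+,$$

and, because $\mathbb ED=0$,

$$\mathbb E(D-\theta)_+=\frac{\mathbb E|D-\theta|-\theta}2\le\frac{\sqrt V-\theta}2.$$

Substituting these bounds and (3) into (2) gives

$$TP\ge M-\frac{\sqrt V-\theta}2=\frac{T-\sqrt V}2.$$

**Step 4: Conclusion.** If $1\le M\le2$, then $T=4$ and $V=4+4(M-1)(M-2)\le4$. If $M\ge2$, then $T=2M$ and $V=4(M-1)\le M^2$. In both cases $\sqrt V\le T/2$, and so $P\ge1/4$. □

## Appendix D: Proof of Proposition 2

We first show that a Beta law is a mixture of two-point laws, each no more lopsided than the Bernoulli law with the same mean.

**Lemma 3.** *Let $S\sim\mathrm{Beta}(a,b)$, $p=a/(a+b)$, $q=1-p$ and $H(s)=s^a(1-s)^b$. Conditionally on $H(S)$, the variable $S$ almost surely has a two-point law with mean $p$. The probability $q'$ of its lower point lies between $q$ and $1/2$.*

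*Proof.* We have

$$(\ln H)'(s)=\frac{(a+b)(p-s)}{s(1-s)}.$$

Thus each level $h\in(0,H(p))$ is attained at exactly two points $s_-<p<s_+$. The density of $S$ equals $H'(s)/(C(p-s))$, where $C=(a+b)\mathrm B(a,b)$. Changing variables on each side of $p$ gives, for bounded measurable $\varphi$,

$$\mathbb E\varphi(S)=\frac1C\int_0^{H(p)}\left[\frac{\varphi(s_-)}{p-s_-}+\frac{\varphi(s_+)}{s_+-p}\right]dh.$$

So, given $H(S)=h$, the points $s_-$ and $s_+$ have probabilities

$$q'=\frac{s_+-p}{s_+-s_-},\qquad p'=\frac{p-s_-}{s_+-s_-},$$

and the conditional mean is $p$.

Replacing $S$ by $1-S$ if necessary, assume $p\ge q$. It remains to show that $1\le p'/q'\le p/q$.

For $0<z<q$,

$$\frac d{dz}\ln\frac{H(p-z)}{H(p+z)}=(a+b)z\left[\frac1{(p+z)(q-z)}-\frac1{(p-z)(q+z)}\right]\ge0,$$

since the second denominator exceeds the first by $2z(p-q)$. Hence $H(p-z)\ge H(p+z)$. Taking $z=s_+-p$ gives $s_-\le p-z$, that is, $p'/q'\ge1$.

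For $0<z<1$,

$$\frac d{dz}\ln\frac{H(p+qz)}{H(p-pz)}=\frac{(a+b)z}{1-z}\left[\frac p{q+pz}-\frac q{p+qz}\right]\ge0,$$

since $p(p+qz)-q(q+pz)=p^2-q^2$. Hence $H(p-pz)\le H(p+qz)$. Taking $z=(s_+-p)/q$ gives $s_-\ge p-pz$, that is, $p'/q'\le p/q$. □

To prove the proposition, let $H_i$ be the function of Lemma 3 for $S_i$, and condition on all the variables $H_i(S_i)$. The $S_i$ remain independent, and

$$S_i=1-q_i+\ell_i\big(\xi_i-(1-q_i')\big).$$

Here $\ell_i\in(0,1]$ is the distance between the two points, $\xi_i\in\{0,1\}$, and $\mathbb P(\xi_i=0)=q_i'$.

The function

$$e(q)=\frac1{4q}-(1-q)=\frac{(2q-1)^2}{4q}$$

is convex, nonnegative and zero at $1/2$. Lemma 3 therefore gives $e(q_i)\ge e(q_i')\ge\ell_ie(q_i')$. Consequently,

$$\frac1{4q_i}-S_i=e(q_i)-\ell_ie(q_i')+\ell_i\left(\frac1{4q_i'}-\xi_i\right)\ge\ell_i\left(\frac1{4q_i'}-\xi_i\right).$$

Multiply by $v_i$ and sum. By Proposition 1 with $w_i=v_i\ell_i$, the sum on the right is positive with conditional probability at least $1/4$. Averaging over the conditioning completes the proof. □

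## Appendix E: Proof of Theorem 2

Let $B$ play $\mathbf y^*$, so that $b_i=\max\{\lambda v_i,\alpha_i\}$. Then $v_i/b_i\le1/\lambda$, with equality whenever $y_i^*>0$. For every $\mathbf x\in\Delta_n$,

$$\sum_i\frac{v_ix_i}{b_i}\le\frac1\lambda=\sum_i\frac{v_iy_i^*}{b_i}.$$

Let $q_i=1-\mathbb ES_i=b_i/(a_i+b_i)$. The instance is unbiased, so $a_i-b_i=x_i-y_i^*$. Therefore

$$\sum_i\frac{v_i}{4q_i}=\frac12\sum_iv_i+\frac14\sum_i\frac{v_i(x_i-y_i^*)}{b_i}\le\frac12\sum_iv_i.\tag{4}$$

Since $\mathbb ES_i\le1/(4q_i)$, inequality (4) shows that $\mathbf y^*$ secures half of the votes in the deterministic game. By symmetry, $(\mathbf y^*,\mathbf y^*)$ is an equilibrium of that game, which is unique by Theorem 2 of MT.

Finally, apply Proposition 2 if $k>0$, and Proposition 1 if $k=0$. Together with (4), they give $\mathbb P(Z<0)\ge1/4$. □

## Appendix F: Proof of Theorem 3

**The instance.** Let $N=n-2$, and set

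$$\delta=\min\left\{\frac\varepsilon4,\frac1{1000}\right\},\qquad \omega=\frac\delta{(k+1)\ln N},\qquad\tau=\frac8{\delta^{3/2}\omega\sqrt N}.$$

Take $n$ large enough that $N\ge3$ and $\tau\le\delta$. The latter condition is equivalent to

$$\frac1N\le\frac{\delta^5\omega^2}{64}.\tag{5}$$

Regions 1 and 2 are cities of weight $\omega$. The other $N$ regions are towns of weight $8/N$. All bias parameters equal some $\eta\in(0,1/N]$. By (5), $\eta\le\delta\omega$.

The margin decomposes as

$$Z=\omega(S_1+S_2-1)+\bar Z+\zeta,$$

where $\bar Z$ is the expected margin in the towns, $\mathbb E\zeta=0$ and $\operatorname{Var}\zeta\le16/N$. For an allocation $\mathbf y$, write $t=y_1+y_2$, and let

$$\mathcal T=\{\mathbf y:\delta\omega\le t\le2\omega\}.$$

Let $\mathbf x^\circ$ spend $\omega/16$ in each city and spread the rest evenly over the towns. For $\mathbf y\in\mathcal T$, obtain $\widehat{\mathbf y}$ by multiplying both city efforts by $1-\tau$ and adding $\tau t/N$ to every town.

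**Claim 1.** *If $\mathbf y\notin\mathcal T$, then $\mathbb P(Z>0)\ge4/5$ at the profile $(\mathbf x^\circ,\mathbf y)$.*

*Proof.* With $s=\omega/8$, Lemma 2 gives

$$\bar Z\ge\frac{4(t-s)}{2N\eta+2-s-t}.$$

If $t>2\omega$, the denominator is at most $4$, so $\bar Z\ge15\omega/8$. Hence $Z-\zeta\ge7\omega/8$ with certainty.

If $t<\delta\omega$, the denominator is at least $1$, so $\bar Z\ge-\omega/2$. Also,

$$\mathbb E(2-S_1-S_2)\le\frac{2\eta+t}{\omega/16}\le48\delta.$$

By Markov's inequality, $S_1+S_2\ge7/4$ with probability at least $1-192\delta$. On this event $Z-\zeta\ge\omega/4$.

By Chebyshev's inequality and (5), $\mathbb P(|\zeta|\ge\omega/4)\le256/(N\omega^2)\le\delta$. Thus in both cases $\mathbb P(Z>0)\ge1-193\delta\ge4/5$. □

**Claim 2.** *If $\mathbf y\in\mathcal T$, then $\mathbb P(Z>0)\ge3/4-4\delta$ at the profile $(\widehat{\mathbf y},\mathbf y)$.*

*Proof.* In each town, $a_i=b_i+h$ with $h=\tau t/N$. So

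$$\mathbb ES_i-\frac12=\frac h{2(2b_i+h)},$$

which is convex and decreasing in $b_i$. The average of the $b_i$ over the towns is at most $2/N$. Jensen's inequality gives

$$\bar Z\ge\frac{4\tau t}{4+\tau t}\ge\frac45\,\tau\delta\omega.$$

Let $d=\tau\delta/4$. The definition of $\tau$ shows that $1/N\le d\le1$. In each city, $(1-\tau)b_i\le a_i\le b_i$ and $kb_i\le3k\omega\le3\delta/\ln N\le1$. Lemma 1(ii), applied to $1-S_i$, yields

$$\mathbb P(S_i\ge1-d)\ge d^{kb_i}\frac{a_i}{a_i+b_i}\ge e^{-3\delta}\,\frac{1-\delta}2\ge\frac12-2\delta.\tag{6}$$

Suppose that $S_i\ge1-d$ in at least one city and that $|\zeta|\le\tau\delta\omega/2$. Then

$$Z\ge\left(-\tfrac14+\tfrac45-\tfrac12\right)\tau\delta\omega>0.$$

By Chebyshev's inequality, the condition on $\zeta$ fails with probability at most $64/(N\tau^2\delta^2\omega^2)=\delta$. The cities are independent, so

$$\mathbb P(Z>0)\ge1-\left(\tfrac12+2\delta\right)^2-\delta\ge\tfrac34-4\delta.\qquad\square$$

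**Claim 3.** *For $\mathbf z\in\mathcal T$ and any $\mathbf y$, we have $f(\widehat{\mathbf z},\mathbf y)\ge f(\mathbf z,\mathbf y)-4\tau$.*

*Proof.* By Lemma 1(i), the additional effort in the towns cannot lower the payoff. In each city, $ka_i\le1$, and $a_i$ falls to no less than $1-\tau$ times its former value. Condition on the other regions and integrate Lemma 1(iii). The loss from each city is at most $\ln\frac1{1-\tau}\le2\tau$. □

**Proof of (i).** By Claims 1 and 2, every $\mathbf y$ has a reply that wins with probability at least $3/4-4\delta$. Thus $g_B\le1/4+\varepsilon$, and $g_A=g_B$ by symmetry.

**Proof of (ii).** Let $\mu$ be a mixed strategy of $B$ supported on $m\le1/(360\tau)$ allocations.

If $\mu(\mathcal T)\le1/3$, Claim 1 shows that $\mathbf x^\circ$ wins with probability at least $\frac23\cdot\frac45=\frac12+\frac1{30}$, which suffices.

Otherwise, let $A$ draw $\mathbf z$ from $\mu$ independently of $B$. She plays $\widehat{\mathbf z}$ if $\mathbf z\in\mathcal T$, and $\mathbf z$ if not. Always playing $\mathbf z$ would give her exactly $1/2$, by symmetry.

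By Claim 3, the modification loses at most $4\tau$ on any pair $(\mathbf z,\mathbf y)$. By Claim 2 and $f(\mathbf y,\mathbf y)=1/2$, it gains at least $1/5$ when $\mathbf z=\mathbf y\in\mathcal T$. By the Cauchy–Schwarz inequality, her payoff is therefore at least

$$\frac12-4\tau+\frac15\sum_{\mathbf y\in\mathcal T}\mu(\{\mathbf y\})^2\ \ge\ \frac12-4\tau+\frac1{45m}\ \ge\ \frac12+\frac1{90m}.$$

Some pure reply does at least as well as this mixture. Finally,

$$\frac1{360\tau}=\frac{\delta^{5/2}\sqrt N}{2880(k+1)\ln N},$$

so (ii) holds with $c=\delta^{5/2}/5760$. Equilibrium strategies secure the value $1/2$, which gives the last assertion of the theorem. □

## Appendix G: Proofs of the Corollaries

**Corollary 1.** The first assertion combines Theorems 2 and 3(i).

For the second, take the instance of Theorem 3 with $\varepsilon<1/4$. Suppose that $f(\cdot,\mathbf y)$ is quasi-concave for every $\mathbf y$. By symmetry, $f(\mathbf x,\cdot)$ is then quasi-convex for every $\mathbf x$. Sion's (1958) theorem states that a continuous function with these properties on a product of compact convex sets has equal max-min and min-max values. Since $f$ is continuous, this gives $g_A+g_B=1$, contradicting Theorem 3(i). □

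**Corollary 2.** With zero biases, (1) is the proportional allocation. Every $b_i$ is then positive and $q_i\in(0,1]$. Inequality (4) and Proposition 1 apply unchanged, proving the first assertion.

For the second, take $k=0$ and $\eta=0$ in Claims 1 and 2 of Appendix F. The replies $\mathbf x^\circ$ and $\widehat{\mathbf y}$ put positive effort in every town, and $\mathbf x^\circ$ does so in both cities. The only new case is a city with $a_i=b_i=0$ in Claim 2. That city is a fair coin, so the final bound in (6) still holds. Both claims bound the probability of a strict win, which completes the proof. □
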